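# Exact Worst-Case Asymptotic Type I Error for Group Sequential Logistic Standardization Under Log-Concave Accrual

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjusted estimators that use participants with pending outcomes can lack the independent increments property assumed by standard stopping boundaries. Van Lancker, Betz and Rosenblum (2022) restore the property by orthogonalization, and leave open how large the Type I error can be without that step. We answer this question for their standardization estimator, which fits a logistic regression in each arm. We assume a binary outcome observed after a fixed delay, simple 1:1 randomization, the same covariates at every analysis, and entry times that are independent of the other data and have a log-concave distribution function. Under routine regularity conditions, every one-sided or symmetric two-sided boundary of nominal level $\alpha$ then has asymptotic Type I error at most $1-(1-\alpha)^5$, whatever the misspecification and the number of analyses. This is the exact supremum over distributions and designs, and Pocock's design approaches it as the number of analyses grows. We also find the exact exponent for every allocation ratio. The proof rests on a Gaussian inequality that applies to any jointly normal test statistics. With Poisson regression in place of logistic regression, the error can be arbitrarily close to one.

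*Keywords:* Covariate Adjustment, Independent Increments, Model Misspecification, Pipeline Participants.

## 1 Introduction

Adjusting for prognostic baseline variables can make a randomized trial more precise without requiring a correct regression model (Tsiatis et al., 2008). At an interim analysis, adjustment also lets one use *pipeline* participants, whose covariates are known but whose outcomes are not. However, the boundaries of Pocock (1977), O'Brien and Fleming (1979) and Lan and DeMets (1983) are calibrated for statistics with independent increments. Efficient estimators have this property (Scharfstein et al., 1997; Jennison and Turnbull, 1997), but estimators built from misspecified working models need not.

Van Lancker, Betz and Rosenblum (2022), henceforth VBR, orthogonalize the sequence of estimators so that the property holds. They report that they have no example in which omitting this step greatly inflates the Type I error. Their two simulations designed to violate the property give errors of 5.37% and 5.51% at nominal level 5%, and they note that the inflation under other distributions is hard to anticipate. We address two questions that this raises.

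A first question is how a departure from independent increments translates into Type I error. Shoben and Emerson (2014) study such departures for generalized estimating equations. Burdon et al. (2022) show, for two analyses in a joint model, that ignoring them can be conservative. Kim and Tsiatis (2020) review the area, and Tsiatis and Davidian (2025) extend the correction of VBR. The inequalities of Bonferroni and Šidák (1967) bound the error for any correlation matrix, but can become vacuous as analyses are added. We prove a sharp bound that depends on neither the number of analyses nor the shape of the boundary. If each correlation is at least the $\kappa$th power of its value under independent increments, where $\kappa\ge1$, then the error is at most $1-(1-\alpha)^\kappa$.

A second question is how large a departure misspecification can cause. We study the logistic standardization estimator of VBR, with a fixed outcome delay, a fixed set of covariates and log-concave accrual. For allocation ratio $\omega:1$ with $\omega\ge 1$, the supremum of the asymptotic Type I error over distributions and designs is
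$$
1-(1-\alpha)^{\kappa(\omega)},\qquad \kappa(\omega)=1+2\max\Big\{\omega,\ \frac{2\omega}{\omega^2-\omega+1}\Big\}. \tag{1}
$$
Under 1:1 allocation, a nominal 5% test can therefore have error arbitrarily close to $1-0.95^5\approx22.6\%$, and no larger. Approaching this value takes very many analyses. For count outcomes we give an example in which the interim statistics are nearly independent, so that Pocock's test with ten analyses already has twice its nominal error.

Section 2 describes the setting. Section 3 gives the upper bounds, and Section 4 shows that they cannot be improved. Section 5 shows what happens when the outcome type, the fixed covariate set or the accrual condition is changed. Section 6 is a discussion. Proofs are in the appendices.

## 2 Data Structure, Estimands and Estimators

### 2.1 Data Structure

Participant $i=1,\dots,n$ has entry time $E_i$, baseline variables $W_i$, arm $A_i\in\{0,1\}$ and outcome $Y_i$. The pair $(W_i,A_i)$ is recorded at entry. The outcome is recorded at time $E_i+d$, where $d>0$ is fixed. Let $F$ be the distribution function of the entry time. We use the following assumptions.

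**(A1)** The vectors $(E_i,W_i,A_i,Y_i)$ are i.i.d., $E$ is independent of $(W,A,Y)$, and $A$ is independent of $W$ with $P(A=1)=\pi\in(0,1)$.

**(A2)** $\log F$ is concave, with $\log0=-\infty$.

Assumption (A2) covers uniform accrual, a linear ramp-up to a constant rate, exponential growth, and any non-increasing rate. It allows analyses after accrual has ended. Relabeling the arms if needed, we take $\omega=\pi/(1-\pi)\ge1$.

### 2.2 Estimands and Estimators

The estimand is $\theta=\mathbb E(Y\mid A=1)-\mathbb E(Y\mid A=0)$, and we evaluate Type I error at $\theta=0$. Analyses occur at fixed times $t_1<\dots<t_K$ with $F(t_1-d)>0$. The *standardization estimator* $\widehat\theta_k$ (VBR, Appendix C.2) is computed in two steps.

1. In each arm $a$, use the outcomes available at time $t_k$ to fit a working model for $Y$ given $W$ by maximum likelihood, with an intercept and canonical link. Call the fitted mean $\widehat m_a$.
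2. Average $\widehat m_1(W_i)-\widehat m_0(W_i)$ over everyone enrolled by time $t_k$.

The working model may be logistic, linear or Poisson, and it may be wrong. It is the same at every analysis, except in Theorem 4(b). The limiting fits $m_a$ solve the population score equations
$$
\mathbb E\big[\{Y-m_a(W)\}(1,W^\top)^\top\mid A=a\big]=0,\qquad a=0,1. \tag{2}
$$
Define
$$
U=\frac{A\{Y-m_1(W)\}}{\pi}-\frac{(1-A)\{Y-m_0(W)\}}{1-\pi},\qquad V=m_1(W)-m_0(W)-\theta,
$$
and let $\sigma_U^2=\operatorname{Var}(U)$, $\sigma^2=\operatorname{Var}(U+V)$ and $\xi=-\operatorname{Cov}(U,V)$. Our regularity assumption is:

**(A3)** $W$ is bounded with nonsingular covariance matrix, $\mathbb EY^2<\infty$, equations (2) have a solution, and $\sigma^2>0$.

Write $x_k=1/F(t_k-d)$ and $y_k=1/F(t_k)$. Appendix A shows that, under (A1) and (A3), the vector $\{\sqrt n(\widehat\theta_k-\theta)\}_{k\le K}$ is asymptotically normal with variances and covariances
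$$
v_k=\sigma_U^2(x_k-y_k)+\sigma^2y_k,\qquad v_{jk}=v_k-\xi\{\min(y_j,x_k)-y_k\}\quad(j<k). \tag{3}
$$

Independent increments means $v_{jk}=v_k$. This holds if $\xi=0$, which covers correct models, linear regression, and any distribution with $m_1=m_0$. It also holds if $K=2$ and the final analysis has no pipeline. This explains why VBR saw no violation for this estimator in their main simulation.

## 3 Bounding Type I Error Without the Independent Increments Property

Let $I_k=1/v_k$ be the limiting information per participant. We consider designs with $I_1<\dots<I_K$. When $\theta=0$, Wald statistics with consistent standard errors converge to a centered normal vector $Z$ with unit variances and correlations $\rho_{jk}=v_{jk}/(v_jv_k)^{1/2}$.

A *boundary* consists of constants $c_k>0$. It is crossed if $Z_k>c_k$ for some $k$ (one-sided), or if $|Z_k|>c_k$ for some $k$ (two-sided). Its *nominal level* $\alpha$ is the crossing probability under the canonical correlations $(I_j/I_k)^{1/2}$, $j<k$. Its *asymptotic Type I error* $\alpha^*$ is the crossing probability under the true correlations. Boundaries computed from estimated information are covered whenever they converge in probability to such constants. Throughout, $n\to\infty$ first, with the distribution and $K$ fixed.

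### 3.1 A Comparison Inequality for Arbitrary Estimators

We begin with the intuition. On the time scale $\frac12\log I$, canonical statistics are samples from a stationary Ornstein–Uhlenbeck process. Raising their correlations to the power $\kappa$ amounts to running this process $\kappa$ times faster. For a high, flat boundary, crossings are nearly Poisson and their rate is multiplied by $\kappa$. The following theorem shows that no boundary is more sensitive than this.

**Theorem 1 (Comparison Inequality).** *Let $0<I_1<\dots<I_K$ and $\kappa\ge1$. Let $Z$ be any centered normal vector with unit variances and*
$$
\operatorname{Corr}(Z_j,Z_k)\ge(I_j/I_k)^{\kappa/2}\qquad\text{for all }j<k.
$$
*Then $Z$ crosses any one-sided or two-sided boundary of nominal level $\alpha$ with probability at most $1-(1-\alpha)^\kappa$.*

The case $\kappa=1$ follows from the inequalities of Slepian (1962) and Royen (2015). The new step is the dependence on $\kappa$. We bound the derivative of the non-crossing probability in $\kappa$ by an entropy. The idea is related to the formula of Conforti and Tamanini (2021) for the time derivative of the cost in the two-marginal Schrödinger problem. Appendix B gives a direct proof for constraints at any number of times.

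### 3.2 Properties of the Standardization Estimator

**Theorem 2 (Upper Bound).** *Assume (A1)–(A3) and $\theta=0$. Consider any number of analyses and any one-sided or two-sided boundary of nominal level $\alpha$.*

*(a) If $\xi\le0$, then $\alpha^*\le\alpha$. If $0<\xi<\sigma_U^2$, then*
$$
\alpha^*\le1-(1-\alpha)^{1+2\gamma},\qquad \gamma=\xi/\min(\sigma^2,\ \sigma_U^2-\xi).
$$

*(b) If $Y$ is binary and the working models are logistic, then $\alpha^*\le1-(1-\alpha)^{\kappa(\omega)}$, with $\kappa(\omega)$ as in (1).*

Part (a) involves three moments that can be estimated from trial data. It shows that a small relative covariance between $U$ and $V$ causes little inflation, however often the data are analyzed. Part (b) places no restriction on misspecification. Its proof uses only that outcomes lie in $\{0,1\}$ and predictions in $[0,1]$. Table 1 gives some values.

*Table 1: The bound in Theorem 2(b).*

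| Allocation | $\kappa(\omega)$ | $\alpha=2.5\%$ | $\alpha=5\%$ |
|---|---|---|---|
| 1:1 | 5 | 11.9% | 22.6% |
| 3:2 | 31/7 | 10.6% | 20.3% |
| 2:1 | 5 | 11.9% | 22.6% |
| 3:1 | 7 | 16.2% | 30.2% |

## 4 Least Favorable Trials

The bound in Theorem 2(b) allows arbitrary predictions, whereas maximum likelihood fits must satisfy (2). One might hope that this constraint lowers the exponent. It does not.

In our construction, the working models predict almost perfectly for nearly everyone. Almost all of the remaining variance comes from a small subgroup. Under 1:1 allocation, the models predict benefit in this subgroup where there is harm, and harm where there is benefit. A still smaller group with extreme covariates balances the score equations and adds almost no variance.

**Theorem 3 (Sharpness).** *Fix $\omega\ge1$ and $1<\kappa'<\kappa(\omega)$. There is a distribution of $(W,A,Y)$ with $Y$ binary, $\theta=0$ and $W$ supported on eight points of $\mathbb R^2$, which satisfies (A3) for logistic working models and has the following properties under (A1). They hold for both one-sided and two-sided tests.*

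*(a) Let $\alpha\in(0,1)$. For every sufficiently large $K$, there is an accrual distribution satisfying (A2) for which Pocock's constant boundary of nominal level $\alpha$ has $\alpha^*>1-(1-\alpha)^{\kappa'}$. The $K$ analyses are equally spaced in information, and the last occurs when all outcomes have been observed.*

*(b) Under uniform accrual, there are a delay $d$, analysis times and a constant boundary, of some small nominal level $\alpha$, with $\alpha^*>\kappa'\alpha$.*

Theorems 2(b) and 3(a) together show that (1) is the exact supremum at every $\alpha$. Since $1-(1-\alpha)^\kappa\le\kappa\alpha$, part (b) shows that the supremum of $\alpha^*/\alpha$ over all levels and designs is $\kappa(\omega)$ even under uniform accrual. In these examples the adjusted estimator is more precise than the unadjusted one at every analysis, so a precision gain gives no protection.

## 5 Trials in Which the Bound Fails

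Let $\alpha_k$ be the marginal probability of crossing at analysis $k$. For two-sided tests, Šidák (1967) gives $\alpha^*\le1-\prod_k(1-\alpha_k)$ for every normal vector. Parts (a) and (b) below show that covariate adjustment can approach this value for any given boundary.

**Theorem 4 (Role of the Assumptions).** *Fix information fractions $0<f_1<\dots<f_K=1$ and a boundary. In each of settings (a) and (b), there is a sequence of trials with uniform accrual, 1:1 allocation, $\theta=0$ and $I_k/I_K=f_k$, satisfying (A1)–(A3), along which $\alpha^*\to1-\prod_k(1-\alpha_k)$.*

*(a) The outcome is a count. The working models are Poisson regressions on the same two binary covariates at every analysis. The last analysis occurs when accrual ends.*

*(b) The outcome is binary, and each analysis uses logistic regression on a different binary covariate.*

*In addition:*

*(c) If (A2) is dropped from Theorem 2(b), the ratio $\alpha^*/\alpha$ is unbounded over accrual distributions, designs and levels.*

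Pocock's two-sided 5% test has critical values 2.413, 2.555 and 2.672 for $K=5$, 10 and 20. The limiting errors in (a) and (b) are then about 7.7%, 10.1% and 14%. They tend to one as $K\to\infty$, because the critical value is $O(\sqrt{\log\log K})$ (Appendix D.2).

## 6 Discussion

Under (A1)–(A3) and 1:1 allocation, the worst-case asymptotic Type I error without orthogonalization is $\alpha$ for linear regression, $1-(1-\alpha)^5$ for logistic regression, and $1$ for Poisson regression.

For logistic regression, one could avoid orthogonalization by using nominal level $1-(1-\alpha)^{1/5}$, which is 1.02% for a target of 5%. By Theorem 3(a), no larger level works for all designs. For Poisson regression, no positive level works for all designs. The same is true when the covariates change between analyses. These results support using the correction of VBR, or estimators constructed to have independent increments under delayed outcomes (Tsiatis and Davidian, 2022).

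Our lower bounds describe extreme distributions and do not predict the error in a typical trial. Convergence in Theorem 3(a) is very slow. With few analyses, Šidák's bound is smaller than (1), and we have not determined the exact worst case for logistic regression at a given $K$. We treated fixed analysis times. The results apply to information adaptive timing under the assumption, made by VBR, that the adaptively timed estimators have the same limit as estimators at fixed times. Finding the exponent for estimators that also use intermediate outcomes remains open. Theorem 1 reduces the upper bound to an inequality for pairs of analyses.

## Appendix A: Derivation of the Covariance Formula

Let $\mathbb P_k$ denote the average over participants enrolled by $t_k$. Let $\mathbb P_{k,a}$ denote the average over those in arm $a$ with observed outcomes. By (A3), the population log-likelihood is smooth and strictly concave with a finite maximizer, so the fitted coefficients are $\sqrt n$-consistent. The intercept equation gives $\mathbb P_{k,a}(Y-\widehat m_a)=0$. Hence
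$$
\mathbb P_k\widehat m_a=\mathbb P_km_a+\mathbb P_{k,a}(Y-m_a)+(\mathbb P_k-\mathbb P_{k,a})(\widehat m_a-m_a).
$$
By (A1), both averages sample the same distribution of $W$. A second-order Taylor expansion in the coefficients therefore shows that the last term is $O_p(1/n)$. By (2), the residuals have mean zero in each arm and $\mathbb EV=0$. Replacing the random denominators by their expectations gives
$$
\sqrt n(\widehat\theta_k-\theta)=n^{-1/2}\sum_{i=1}^n\big\{x_k1(E_i\le t_k-d)U_i+y_k1(E_i\le t_k)V_i\big\}+o_p(1).
$$
The central limit theorem applies. For $j\le k$, the covariance of the summands is
$$
\sigma_U^2x_k+\operatorname{Var}(V)\,y_k-\xi\{y_k+\min(y_j,x_k)\}.
$$
Substituting $\operatorname{Var}(V)=\sigma^2-\sigma_U^2+2\xi$ gives (3).

## Appendix B: Proof of Theorem 1

### Speeding Up the Ornstein–Uhlenbeck Process

Let $X$ be the centered stationary Gaussian process with covariance $e^{-|s-s'|}$.

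**Lemma 1.** *Let $s_1<\dots<s_K$, and let $J_1,\dots,J_K$ be closed intervals or half-lines. For $\kappa\ge1$,*
$$
P\{X(\kappa s_k)\in J_k\text{ for all }k\}\ \ge\ P\{X(s_k)\in J_k\text{ for all }k\}^{\kappa}.
$$

*Proof.* Let $\mu$ be the standard normal law, $P_t$ the transition semigroup of $X$, and $\mathcal Lg=g''-xg'$ its generator. Let $\mathcal C$ be the class of bounded smooth functions with bounded derivatives of every order and positive infimum. This class is closed under products and under $P_t$. For functions in $\mathcal C$, the differentiations under the integral below are valid, and
$$
\int p\,\mathcal Lg\,d\mu=\int g\,\mathcal Lp\,d\mu=-\int p'g'\,d\mu.
$$

Take $q_1,\dots,q_K\in\mathcal C$ with $q_k\le1$, and put $\Psi(\kappa)=\mathbb E\prod_kq_k(X(\kappa s_k))$. The indicator of $J_k$ is a pointwise limit of such functions. By bounded convergence, it suffices to show $\Psi(\kappa)\ge\Psi(1)^\kappa$.

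Fix $\kappa$ and set $\tau_k=\kappa s_k$. For $t\notin\{\tau_1,\dots,\tau_K\}$, define
$$
p_t(x)=\mathbb E\Big[\prod_{\tau_k<t}q_k(X(\tau_k))\,\Big|\,X(t)=x\Big],\qquad g_t(x)=\mathbb E\Big[\prod_{\tau_k>t}q_k(X(\tau_k))\,\Big|\,X(t)=x\Big].
$$
Since $X$ is a reversible Markov process, these functions belong to $\mathcal C$ and $\int p_tg_t\,d\mu=\Psi$. Between consecutive $\tau_k$ they satisfy $\partial_tp_t=\mathcal Lp_t$ and $\partial_tg_t=-\mathcal Lg_t$. At $\tau_k$ they satisfy $p_{\tau_k+}=q_kp_{\tau_k-}$ and $g_{\tau_k-}=q_kg_{\tau_k+}$.

*Step 1: the derivative.* With $\delta_k=\tau_{k+1}-\tau_k$, we have
$$
\Psi=\int q_1P_{\delta_1}\big(q_2P_{\delta_2}(\cdots q_K)\big)\,d\mu.
$$
Its partial derivative in $\delta_k$ equals $\int p_t\mathcal Lg_t\,d\mu$ for every $t\in(\tau_k,\tau_{k+1})$. Each $\delta_k$ is proportional to $\kappa$, so
$$
\kappa\Psi'(\kappa)=\sum_k\delta_k\frac{\partial\Psi}{\partial\delta_k}=-\int_{\tau_1}^{\tau_K}\!\!\int p_t'g_t'\,d\mu\,dt. \tag{4}
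$$

*Step 2: the entropy bound.* Put $H(t)=\int p_tg_t\log g_t\,d\mu$. Between consecutive $\tau_k$,
$$
H'(t)=\int p_t\{\mathcal L(g_t\log g_t)-(1+\log g_t)\mathcal Lg_t\}\,d\mu=\int\frac{p_t(g_t')^2}{g_t}\,d\mu.
$$
The jump of $H$ at $\tau_k$ is $-\int p_{\tau_k-}\,g_{\tau_k+}\,q_k\log q_k\,d\mu\ge0$. Also $H(\tau_K+)=0$. Since $p_{\tau_1-}=1$, Jensen's inequality gives $H(\tau_1-)\ge\Psi\log\Psi$. These facts give the first inequality below, and reversing time gives the second:
$$
\int_{\tau_1}^{\tau_K}\!\!\int\frac{p_t(g_t')^2}{g_t}\,d\mu\,dt\le-\Psi\log\Psi,\qquad \int_{\tau_1}^{\tau_K}\!\!\int\frac{g_t(p_t')^2}{p_t}\,d\mu\,dt\le-\Psi\log\Psi.
$$

*Step 3: conclusion.* Applying the Cauchy–Schwarz inequality to (4) gives $|\kappa\Psi'|\le-\Psi\log\Psi$. Thus $\Lambda=-\log\Psi$ satisfies $\kappa\Lambda'\le\Lambda$. It follows that $\Lambda(\kappa)/\kappa$ is non-increasing, which proves the claim. ∎

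### Comparison With the Test Statistics

We use two published results. Let $R\ge R_0$ entrywise be correlation matrices of centered normal vectors.

* Slepian (1962): $P(Z_k\le c_k\text{ for all }k)$ is at least as large under $R$ as under $R_0$.
* Royen (2015, Theorem 4): the same holds for $P(|Z_k|\le c_k\text{ for all }k)$, provided both matrices are nonsingular, $R_0$ has positive entries, and $R_0^{-1}$ has non-positive off-diagonal entries.

Let $R$ be the correlation matrix of $Z$. Set $s_k=\frac12\log I_k$, and let $R_0$ be the correlation matrix of $\{X(\kappa s_k)\}_{k\le K}$. Its entries are $(I_j/I_k)^{\kappa/2}$ for $j\le k$, so $R\ge R_0$.

The vector $\{X(\kappa s_k)\}$ is a nondegenerate Gaussian Markov chain with positive autoregression coefficients. Hence $R_0^{-1}$ is tridiagonal with non-positive off-diagonal entries, and both results apply. If $R$ is singular, apply them to $(1-\varepsilon)R+\varepsilon R_0$ and let $\varepsilon\to0$.

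The non-crossing probability of $Z$ is thus at least that of $\{X(\kappa s_k)\}$. By Lemma 1, this is at least $(1-\alpha)^\kappa$. ∎

## Appendix C: Proof of Theorem 2

### Lower Bound on the Correlations

Put $h_k=x_k/y_k\ge1$. By (A2), $F(t)/F(t-d)$ is non-increasing, so $h_j\ge h_k$ for $j<k$. Since $v_k=y_k\{\sigma_U^2(h_k-1)+\sigma^2\}$, we get $v_j/v_k\ge y_j/y_k$.

Let $w=\min(y_j/y_k,h_k)-1\ge0$. Then $1+w\le I_k/I_j$ and $w\le h_k-1$. By (3),
$$
\rho_{jk}=\Big(\frac{I_j}{I_k}\Big)^{1/2}\Big\{1-\frac{\xi w}{\sigma_U^2(h_k-1)+\sigma^2}\Big\}. \tag{5}
$$

If $\xi\le0$, Theorem 1 applies with $\kappa=1$. Suppose that $\xi>0$ and that $\gamma>0$ satisfies
$$
\xi\le\gamma\sigma^2,\qquad \xi\le\gamma(\sigma_U^2-\xi). \tag{6}
$$
Then $\sigma_U^2(h_k-1)+\sigma^2\ge(\xi/\gamma)\{(1+\gamma)w+1\}$. The factor in braces in (5) is therefore at least
$$
\frac{1+w}{1+(1+\gamma)w}\ \ge\ (1+w)^{-\gamma}\ \ge\ (I_j/I_k)^\gamma,
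$$
where the first step is Bernoulli's inequality. Theorem 1 applies with $\kappa=1+2\gamma$. This proves (a).

### Moment Inequalities for Binary Outcomes

Let $Y(1)$ and $Y(0)$ be conditionally independent given $W$, with the conditional laws of $Y$ in the two arms. Define
$$
e_a=Y(a)-m_a(W),\quad \Delta=Y(1)-Y(0),\quad D=e_1-e_0,\quad S=\omega^{-1/2}e_1+\omega^{1/2}e_0.
$$
Then $e_1^2/\pi+e_0^2/(1-\pi)=D^2+S^2$ and $\mathbb E(UV)=\mathbb E(DV)$. When $\theta=0$, we also have $V=\Delta-D$. Hence, for any outcome type,
$$
\sigma_U^2=\mathbb E(S^2+D^2),\qquad \xi=\mathbb E(D^2-D\Delta),\qquad \sigma^2=\mathbb E(S^2+\Delta^2). \tag{7}
$$

Let $\gamma=\max\{\omega,\,2\omega/(\omega^2-\omega+1)\}$. By (7), conditions (6) follow from the pointwise inequalities
$$
D^2-D\Delta\le\gamma(S^2+\Delta^2),\qquad D^2-D\Delta\le\gamma(S^2+D\Delta), \tag{8}
$$
which we now prove for binary outcomes.

*Case $\Delta=0$.* Here $e_1e_0\ge0$, so $|D|\le|e_1|+\omega|e_0|=\omega^{1/2}|S|$. Both inequalities follow.

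*Case $|\Delta|=1$.* Here $e_1=\Delta s$ and $e_0=-\Delta t$ for some $s,t\in[0,1]$. Thus $D\Delta=|D|=s+t\le2$. This gives $D^2-D\Delta\le D\Delta$, and hence the second inequality. For the first, we must bound
$$
Q(s,t)=\frac{D^2-D\Delta}{S^2+1}=\frac{\omega(s+t)(s+t-1)}{\omega+(s-\omega t)^2}.
$$
If $\omega\ge2$, then $Q\le2\le\gamma$. If $s+t\le1$, then $Q\le0$. So assume $\omega<2$ and $s+t>1$.

Moving $(s,t)$ in the direction $(\omega,1)$ increases $Q$, so we may assume $s=1$ or $t=1$. If $t=1$, raising $s$ to 1 increases the numerator and decreases the denominator. We may therefore assume $s=1$. The derivative of $Q(1,t)$ has the sign of
$$
(\omega+1)(1+2t)-\omega(\omega+2)t^2\ \ge\ (3+\omega-\omega^2)t^2\ \ge\ 0.
$$
Hence $Q\le Q(1,1)=2\omega/(\omega^2-\omega+1)\le\gamma$. This proves (8), and with it (b). ∎

## Appendix D: Proof of Theorem 3

### D.1 The Distribution

Let $\chi\in\{0,1\}$, $L\ge2$ and $\ell=\operatorname{expit}(L)$. Write $W=(W_1,W_0)$, $m_a=\operatorname{expit}(W_a)$ and $p_a=P\{Y(a)=1\mid W\}$. Start with four points:

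| $W$ | weight | $p_1$ | $p_0$ | weight $\times(p_1-m_1)W$ | weight $\times(p_0-m_0)W$ |
|---|---|---|---|---|---|
| $L(1,-1)$ | $1/\ell$ | $0$ | $1-\ell+\chi\ell$ | $L(-1,1)$ | $L(\chi,-\chi)$ |
| $L(1,1)$ | $2/(1-\ell)$ | $1$ | $1$ | $L(2,2)$ | $L(2,2)$ |
| $L^2(1,3)$ | $1/(Lm_1)$ | $0$ | $m_0$ | $-L(1,3)$ | $0$ |
| $L^2(2+\chi,2-\chi)$ | $1/(Lm_0)$ | $m_1$ | $0$ | $0$ | $-L(2+\chi,2-\chi)$ |

Add the four mirror points $-W$, with the same weights and with $p_a$ replaced by $1-p_a$. Divide the weights by their total, which we call $2N$.

By symmetry, $\mathbb EY(a)=\mathbb Em_a(W)=1/2$. So $\theta=0$ and the intercept equations in (2) hold. Mirroring preserves $(p_a-m_a)W$, and each of the last two columns sums to zero, so the slope equations hold. The covariance matrix of $W$ is nonsingular. By strict concavity, $m_1$ and $m_0$ are the limiting logistic fits.

Now let $L\to\infty$. The integrands in (7) are bounded, and their conditional means are unchanged by mirroring. Before normalization, the second row contributes $O(1-\ell)$ to each expectation, because there $\Delta=0$ and $e_1=e_0=1-\ell$. The last two rows contribute $O(1/L)$. In the first row the weight tends to 1, and $(e_1,e_0,\Delta)\to(-1,\chi,-\chi)$ in probability. Therefore
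$$
(N\xi,\ N\sigma^2)\longrightarrow\begin{cases}(1,\ 1/\omega),&\chi=0,\\ (2,\ (\omega^2-\omega+1)/\omega),&\chi=1,\end{cases}\qquad N(\sigma_U^2-\sigma^2)\longrightarrow1+2\chi.
$$

Choose the value of $\chi$ that gives the larger limit of $\xi/\sigma^2$. Then fix $L$ so large that (A3) holds and
$$
1+2\xi/\sigma^2>\kappa',\qquad \sigma_U^2>\sigma^2. \tag{9}
$$
Since $N\to\infty$, we may also require $\sigma_U^2<1$. Then $v_k<x_k$, whereas the unadjusted estimator has asymptotic variance $x_k/\{4\pi(1-\pi)\}\ge x_k$.

### D.2 Pocock's Design

Let $\varphi$ be the standard normal density. Set $\nu=1$ for one-sided tests and $\nu=2$ for two-sided tests. When $\nu=2$, maxima in this subsection are maxima of absolute values. We use the following result (Pickands, 1969; Leadbetter et al., 1983, Chapter 12; for absolute values, Bickel and Rosenblatt, 1973, Appendix).

> Let $X$ be a continuous, centered, stationary Gaussian process with covariance $r(s)=1-C|s|+o(|s|)$ as $s\to0$, where $C>0$, and with $r(s)=O(e^{-|s|})$. If $T\to\infty$, $u\to\infty$ and $Tu\varphi(u)\to\tau\in(0,\infty)$, then $P(\max_{[0,T]}X\le u)\to e^{-\nu C\tau}$.

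*A discrete version.* Put $s_k=\frac12\log k$ and $T=\frac12\log K$. For large $K$, let $u_K>1$ solve $Tu\varphi(u)=\tau$, so that $u_K\sim(2\log T)^{1/2}$. We claim that, for such a process and fixed $f\in(0,1]$,
$$
P\Big\{\max_{k\le fK}X(s_k)\le u_K\Big\}\longrightarrow e^{-\nu C\tau}. \tag{10}
$$

The lower bound holds because all $s_k$ lie in $[0,T]$. For the upper bound, the points with $T\le k\le fK$ span an interval of length $T\{1+o(1)\}$, with gaps at most $1/T$. Cover it by at most $T^2+1$ intervals of length $1/T$.

Since $\mathbb E\{X(s)-X(s')\}^2=O(|s-s'|)$, Kolmogorov's chaining bound shows that the oscillation of $X$ on each small interval has twelfth moment $O(T^{-6})$. By Markov's inequality, all these oscillations are at most $T^{-1/4}$ with probability $1-O(1/T)$. On that event, the continuous maximum over the spanned interval exceeds the discrete one by at most $2T^{-1/4}$. Adding $2T^{-1/4}$ to $u_K$ does not change the limit of $Tu\varphi(u)$. This proves (10).

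*The trial.* By (9), we can choose $h>1$ such that
$$
C=1+2\xi/B>\kappa',\qquad\text{where } B=\sigma_U^2(h-1)+\sigma^2.
$$
Let $F(t)=h^{(t-T_0)/d}$ on $[0,T_0]$, with $F=0$ before this interval and $F=1$ after it. This satisfies (A2).

By (3), the information is continuous and strictly increasing on $[d,T_0+d]$. It equals $F(t)/B$ on $[d,T_0]$ and $1/\sigma^2$ at $T_0+d$. Given $K$, we can thus take $T_0$ large and choose times with $I_k/I_K=k/K$ and $t_K=T_0+d$.

Put $f=\sigma^2/B$. The analyses with $k\le fK$ occur in $[d,T_0]$, where $h_k=h$ and $y_j/y_k=k/j$. By (5), their correlations are $r(s_k-s_j)$, where
$$
r(s)=e^{-|s|}\big[1-(\xi/B)\{\min(e^{2|s|},h)-1\}\big].
$$
The function $r$ is positive semidefinite, because for large $T_0$ any finite set of arguments corresponds, after translation, to analysis times in $[d,T_0]$. It satisfies $r(s)=1-C|s|+o(|s|)$ and $r(s)=O(e^{-|s|})$. It is therefore the covariance of a continuous stationary Gaussian process to which (10) applies.

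*The error.* Fix $\tau>0$ with $e^{-\nu\tau}>1-\alpha$. Apply (10) first to the canonical process, which has $C=1$, using all $K$ analyses. This shows that Pocock's critical value is at most $u_K$ for large $K$. Applying (10) to $r$ now gives $\liminf_K\alpha^*\ge1-e^{-\nu C\tau}$. Letting $e^{-\nu\tau}\downarrow1-\alpha$ yields
$$
\liminf_{K\to\infty}\alpha^*\ge1-(1-\alpha)^C>1-(1-\alpha)^{\kappa'}.
$$
This proves (a). The same argument with $r(s)=e^{-\kappa|s|}$ shows that Theorem 1 is sharp for every $\kappa\ge1$ and $\alpha\in(0,1)$.

### D.3 Uniform Accrual

Let $F(t)=t$ on $[0,1]$, with $d<1/2$, and put $h=1/(1-2d)$. Regard $v$ and $y$ as functions of the analysis time. At $t=1/2$ we have $dv/dy=\sigma_U^2(h^2-1)+\sigma^2$. By (9), we can fix $d$ so small that
$$
C=1+\frac{2\xi}{\sigma_U^2(h^2-1)+\sigma^2}>\kappa'.
$$

Fix a grid $\Gamma=\{0=z_1<\dots<z_K\}$. Use the constant boundary $u$, and choose times with $t_1=1/2$ and $\frac12\log(I_k/I_1)=z_k/u^2$. For large $u$ these times lie within $d$ of each other, so (3) gives $v_{jk}=v_k-\xi(y_j-y_k)$. It follows that $u^2(1-\rho_{jk})\to C|z_j-z_k|$ as $u\to\infty$.

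We now use the conditioning argument of Pickands (1969). We have
$$
\frac{P(\max_kZ_k>u)}{\varphi(u)/u}=\int_{\mathbb R}e^{b-b^2/(2u^2)}\,P\Big\{\max_k u(Z_k-u)>0\ \Big|\ Z_1=u-b/u\Big\}\,db.
$$
Conditionally, the vector $\{u(Z_k-u)\}$ is normal. Its means and covariances are
$$
-u^2(1-\rho_{1k})-\rho_{1k}b\to-Cz_k-b,\qquad u^2(\rho_{jk}-\rho_{1j}\rho_{1k})\to2C\min(z_j,z_k).
$$
For large $u$, the integrand is at most $e^b$ when $b\le0$. When $b>0$ it is at most $Ke^{b-\eta b^2}$, for a constant $\eta>0$. By dominated convergence, the ratio tends to $\mathcal H(C\Gamma)$, where
$$
\mathcal H(\Gamma)=\mathbb E\sup_{z\in\Gamma}\exp\{\sqrt2\,\mathcal B(z)-z\}
$$
and $\mathcal B$ is standard Brownian motion.

For two-sided tests the limit is doubled. Indeed, crossing both sides requires $|Z_j-Z_k|>2u$ for some pair, which has probability $o\{\varphi(u)/u\}$.

The canonical statistics obey the same limit with $C=1$. Hence $\alpha^*/\alpha\to\mathcal H(C\Gamma)/\mathcal H(\Gamma)$. It is known that $\mathcal H([0,z])/z\to1$ as $z\to\infty$; the limit is Pickands' constant $H_1$ (Leadbetter et al., 1983, Chapter 12). Choose $z$ with $\mathcal H([0,Cz])/\mathcal H([0,z])>\kappa'$. By monotone convergence, the same inequality holds for a sufficiently fine dyadic grid $\Gamma\subset[0,z]$. Taking $u$ large proves (b). ∎

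## Appendix E: Proof of Theorem 4

For (a) and (b), it suffices to make the correlation matrix tend to the identity.

### Count Outcomes

Let $M\ge2$ be an integer. Consider four types of participant, with probabilities proportional to the weights below and with $W=(\log m_1,\log m_0)$.

| $(m_1,m_0)$ | $(Y(1),Y(0))$ | weight | weight $\times\,e_1$ |
|---|---|---|---|
| $(3M,M)$ | $(2M,2M)$ | $1/M$ | $-1$ |
| $(M,3M)$ | $(2M,2M)$ | $1/M$ | $1$ |
| $(3,1)$ | $(4,0)$ | $1$ | $1$ |
| $(1,3)$ | $(0,4)$ | $1$ | $-1$ |

The sum and the difference of the coordinates of $W$ each take two values. Regression on $W$ is therefore a main-effects regression on two binary covariates. The last column is orthogonal to $1$, $\log m_1$ and $\log m_0$, and $e_0=-e_1$. So (2) holds for the log link. Clearly $\theta=0$. By (7),
$$
\sigma_U^2=4M,\qquad \sigma^2=\frac{16M}{M+1},\qquad \xi=\sigma_U^2-\sigma^2/2.
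$$

Take $F(t)=t$ on $[0,1]$ and $t_K=1$. The variance at time $t\in(d,1]$ satisfies
$$
\frac{v(t)}{4M}=\frac{d}{t(t-d)}+\frac{4}{(M+1)t},
$$
which decreases continuously from infinity. So there are unique times with $I_k/I_K=f_k$. As $M\to\infty$, they converge to the solutions of $t(t-d)=f_k(1-d)$. These solutions tend to $\sqrt{f_k}$ as $d\to0$, so we can fix $d$ small enough that they are more than $d$ apart.

For large $M$ we then have $y_j\ge x_k$ for all $j<k$. By (3), $v_{jk}=\sigma^2(x_k+y_k)/2$. These covariances stay bounded while every $v_k\to\infty$. This proves (a).

### Covariates That Change Between Analyses

Let $Y$ be Bernoulli$(1/2)$. Let $W^{(1)},\dots,W^{(K)}$ be copies of $Y$, each flipped independently with probability $\varepsilon\in(0,1/2)$. Let $A$ be independent of all these variables. Analysis $k$ adjusts for $W^{(k)}$ alone.

Both limiting fits at analysis $k$ equal $\mathbb E(Y\mid W^{(k)})\in\{\varepsilon,1-\varepsilon\}$, so $V=0$. The residual $e^{(k)}=Y-\mathbb E(Y\mid W^{(k)})$ has variance $\varepsilon(1-\varepsilon)$, and $\mathbb E(e^{(k)}\mid Y)=2\varepsilon(1-\varepsilon)(2Y-1)$. By conditional independence, $\mathbb E(e^{(j)}e^{(k)})=4\varepsilon^2(1-\varepsilon)^2$ for $j\ne k$.

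Take $F(t)=t$ on $[0,1]$ and $t_k=d+f_k$. The expansion in Appendix A, applied at each analysis, gives $I_k/I_K=f_k$ and $\rho_{jk}=4\varepsilon(1-\varepsilon)(f_j/f_k)^{1/2}$ for $j<k$. Letting $\varepsilon\to0$ proves (b).

### Accrual That Is Not Log-Concave

Use the distribution of Appendix D.1. By (6) and (9), it has $\sigma_U^2>\sigma^2$ and $0<\xi<\sigma_U^2$. Fix $K$ and $\varepsilon>0$, and set
$$
y_k=K+1-k,\qquad v_k=2K\sigma_U^2\{1+\varepsilon(K-k)\},\qquad x_k=\frac{v_k+(\sigma_U^2-\sigma^2)y_k}{\sigma_U^2}.
$$
Then $x_1>\dots>x_K>y_1>\dots>y_K=1$. For any times $d<t_1<\dots<t_K<t_1+d$, there is therefore a distribution function with $F(t_k-d)=1/x_k$ and $F(t_k)=1/y_k$. The variances in (3) are the stated $v_k$.

Use the constant boundary $u$, with marginal crossing probability $\alpha_1$. As $\varepsilon\to0$, the canonical correlations tend to 1, so $\alpha\to\alpha_1$. For $j\ne k$, the true correlations tend to
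$$
1-\frac{\xi|j-k|}{2K\sigma_U^2}\in(0,1).
$$
Under these limiting correlations, the probability of crossing at two given analyses is $o(\alpha_1)$ as $u\to\infty$. Bonferroni's inequalities then give $\alpha^*/\alpha_1\to K$. Choosing $u$ large and then $\varepsilon$ small makes $\alpha^*/\alpha>K-1$. Since $K$ is arbitrary, this proves (c). ∎

## References

Bickel, P. J. and M. Rosenblatt (1973). On some global measures of the deviations of density function estimates. *Annals of Statistics* 1, 1071–1095.

Burdon, A. J., L. V. Hampson, and C. Jennison (2022). Joint modelling of longitudinal and time-to-event data applied to group sequential clinical trials. arXiv:2211.16138.

Conforti, G. and L. Tamanini (2021). A formula for the time derivative of the entropic cost and applications. *Journal of Functional Analysis* 280. arXiv:1912.10555.

Jennison, C. and B. W. Turnbull (1997). Group-sequential analysis incorporating covariate information. *Journal of the American Statistical Association* 92, 1330–1341.

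Kim, K. and A. A. Tsiatis (2020). Independent increments in group sequential tests: a review. *SORT* 44, 223–264.

Lan, K. K. G. and D. L. DeMets (1983). Discrete sequential boundaries for clinical trials. *Biometrika* 70, 659–663.

Leadbetter, M. R., G. Lindgren, and H. Rootzén (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.

O'Brien, P. C. and T. R. Fleming (1979). A multiple testing procedure for clinical trials. *Biometrics* 35, 549–556.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society* 145, 51–73.

Pocock, S. J. (1977). Group sequential methods in the design and analysis of clinical trials. *Biometrika* 64, 191–199.

Royen, T. (2015). Some probability inequalities for multivariate gamma and normal distributions. arXiv:1507.00528.

Scharfstein, D. O., A. A. Tsiatis, and J. M. Robins (1997). Semiparametric efficiency and its implication on the design and analysis of group-sequential studies. *Journal of the American Statistical Association* 92, 1342–1350.

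Shoben, A. B. and S. S. Emerson (2014). Violations of the independent increment assumption when using generalized estimating equation in longitudinal group sequential trials. *Statistics in Medicine* 33, 5041–5056.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association* 62, 626–633.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

Tsiatis, A. A. and M. Davidian (2022). Group sequential methods for interim monitoring of randomized clinical trials with time-lagged outcome. *Statistics in Medicine* 41, 5517–5536.

Tsiatis, A. A. and M. Davidian (2025). Independent increments and group sequential tests. arXiv:2506.15599.

Tsiatis, A. A., M. Davidian, M. Zhang, and X. Lu (2008). Covariate adjustment for two-sample treatment comparisons in randomized clinical trials: a principled yet flexible approach. *Statistics in Medicine* 27, 4658–4677.

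Van Lancker, K., J. Betz, and M. Rosenblum (2022). Combining covariate adjustment with group sequential, information adaptive designs to improve randomized trial efficiency. arXiv:2201.12921.
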